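\documentclass[aps,prd,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\E}{\text{E}}
\newcommand{\Var}{\text{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pD}{p_{\rm D}}
\newcommand{\Tbar}{\overline{\Delta T_{H_0}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global Significance from the Observed Scan Alone:\\
Uniform Bounds for Davies' Total-Variation Formula in Gaussian Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The global significance of an excess found in a scan depends on correlations between scan points, which published likelihood maps do not record. In 1987 Davies suggested estimating the look-elsewhere correction from the total variation of the observed scan itself. The resulting p-value, $\pD$, has been justified by simulation. We bound its error rate for every one-dimensional scan that is centered and jointly Gaussian under the null hypothesis, with variance at most one and arbitrary correlations: $\Prob(\pD\le\alpha)\le5\alpha$ for all $\alpha\le0.01$. For scans of unit variance, the supremum of $\Prob(\pD\le\alpha)/\alpha$ over all covariances tends to one as $\alpha\to0$, and this fails if Davies' coefficient is lowered. Two similar recipes, the count of observed level crossings and the chi-square version of Davies' formula, admit no such bound with any constant. Our technique also gives conservative confidence regions in Gaussian models from the observed $\chi^2$ values alone. In the linear Gaussian model of a sterile neutrino search, the maps used by the Gaussian CL$_s$ method therefore yield a rigorous global p-value and a confidence region for any combination of independent experiments, without Monte Carlo simulation.
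\end{abstract}

\maketitle

\section{Introduction}

Many searches for physics beyond the Standard Model are scans. The signal depends on a parameter that has no meaning under the null hypothesis, such as the mass of a resonance or the mass splitting $|\Delta m^2|$ of a sterile neutrino, and the data are examined at each of its values. Wilks' theorem does not apply to such problems. The usual remedy is the Monte Carlo (MC) construction of Feldman and Cousins~\cite{FC}, which is expensive and must be repeated whenever experiments are combined.

Qian, Tan, Ling, Nakajima and Zhang~\cite{Qian} showed how to avoid this cost for CL$_s$ exclusion limits~\cite{Read}. They compare each signal hypothesis with the Standard Model through a statistic $\Delta T$ whose distribution is approximately Gaussian, with mean and variance fixed by Asimov data sets. An experiment releases maps of the observed and Asimov values of $\Delta T$, and experiments are combined by adding the maps. As they point out, this Gaussian CL$_s$ method neither establishes a signal nor estimates its parameters. For those purposes they return to the $\Delta\chi^2$ statistic, whose distribution requires simulation. We ask whether the maps alone can serve these purposes too.

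The maps determine the local significance $Z(t)$ at each scan point $t$, but they do not record the correlations between points. We therefore need a global p-value that is computed from one realization of a Gaussian process and is valid whatever its covariance. The Bonferroni correction qualifies, but it deteriorates without limit as the grid is refined. A formula without this defect was proposed by Davies in 1987~\cite{Davies87}:
\begin{equation}\label{eq:pD}
\pD=Q(M)+\tfrac12V\varphi(M),\qquad M=\max_tZ(t),\qquad V=\text{total variation of }Z .
\end{equation}
Here $\varphi$ is the standard normal density and $Q$ is its upper tail probability. With the expectation $\E V$ in place of $V$, this is a classical upper bound~\cite{Davies77}. With the observed $V$ it was offered as a quick approximation and checked by simulation, and a recent review presents it in the same way~\cite{Review}. The formula and its chi-square analogue are used in change-point regression, econometrics and genetics~\cite{Muggeo,Garcia,Piepho}.

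There are two reasons to doubt it. Without assumptions on the covariance, $V$ need not be close to its mean, and $\E(1/V)$ can be infinite. Moreover, $V$ comes from the same data as $M$, and its behavior matters precisely on the rare event that $M$ is large.

Our main result is that Eq.~\eqref{eq:pD} is nevertheless sound. For every centered Gaussian scan over one parameter with variance at most one, $\Prob(\pD\le\alpha)\le5\alpha$ when $\alpha\le0.01$. For scans of unit variance,
\begin{equation}\label{eq:headline}
\lim_{\alpha\to0}\ \sup_Z\ \frac{\Prob(\pD\le\alpha)}{\alpha}=1 .
\end{equation}
The supremum runs over all grids and all covariances, and is taken before the limit. No stationarity, smoothness or mixing is assumed.

We also show that substituting an observed quantity for its mean is not safe in general. If the observed number of zero crossings is used instead of $V$, a nominal $5\sigma$ excess can be as frequent as a true $2.5\sigma$ fluctuation. The chi-square analogue of Eq.~\eqref{eq:pD} also fails by an unbounded factor. Finally, we prove a related inequality, with constant exactly one, that gives conservative confidence regions in Gaussian models.

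The closest earlier work is that of Davies~\cite{Davies77,Davies87}. Bounds in terms of $\E V$ go back to Hotelling and Rice~\cite{Hotelling,Rice}; see also Naiman~\cite{Naiman}. In particle physics the corresponding mean is estimated from independent simulations~\cite{GV} or from the covariance~\cite{Ananiev}. Estimates from the data themselves have been based on crossing counts~\cite{LHC} and on peak heights~\cite{Bayer}. We know of no earlier bound on the error rate of Eq.~\eqref{eq:pD} that holds for all covariances. Our proof borrows two classical ideas. One is the representation of $e^{-|y|}$ as a Gaussian mixture~\cite{Andrews}, which has been used to prove other geometric inequalities~\cite{ENT}. The other is the monotonicity argument of Ylvisaker and Tsirelson for the density of a Gaussian maximum~\cite{Ylvisaker,Tsirelson}.

Section~\ref{sec:review} reviews the global p-value and lists our conditions. Section~\ref{sec:main} states and proves the main theorem, and Sec.~\ref{sec:CI} treats confidence regions. Section~\ref{sec:example} applies the results to a sterile neutrino search and compares Eq.~\eqref{eq:pD} with the two other recipes. A discussion and a summary follow in Secs.~\ref{sec:discussion} and~\ref{sec:summary}.

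\section{The global p-value of a scan}\label{sec:review}

Let $Z(t)$ be the signed local significance at the scan point $t$. Probabilities refer to the null hypothesis $H_0$ unless stated otherwise. We use the following conditions.
\begin{enumerate}
\item[C1.] $Z$ is centered and jointly Gaussian. Either $t$ runs over a finite ordered grid, or it runs over a compact interval and $Z$ has continuous paths.
\item[C2.] $\Var\,Z(t)\le1$ for every $t$.
\item[C3.] $\Var\,Z(t)=1$ for every $t$.
\end{enumerate}
On a grid with values $Z_1,\dots,Z_N$,
\begin{equation}
M=\max_jZ_j,\qquad V=\sum_{j=1}^{N-1}|Z_{j+1}-Z_j| .
\end{equation}
On an interval, $V$ is the supremum of such sums, and we set $\pD=\infty$ if $V=\infty$. Note that $V$ does not depend on how the scan is parametrized. Write
\begin{equation}
p(z,v)=Q(z)+\tfrac12v\varphi(z),\qquad\text{so that}\qquad\pD=p(M,V).
\end{equation}
For a smooth scan of unit variance, Rice's formula gives~\cite{Davies77}
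\begin{equation}\label{eq:rice}
\Prob(M>z)\le p(z,\E V).
\end{equation}
Thus $p(M,\E V)$ is the conservative p-value available to someone who knows the covariance. It is the benchmark for $\pD$.

\section{The total-variation statistic}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume {\rm C1} and {\rm C2}. Let $0<\alpha\le0.01$ and $z_\alpha=Q^{-1}(\alpha)$.
\begin{enumerate}
\item[(a)] $\Prob(\pD\le\alpha)\le5\alpha$.
\item[(b)] There is an absolute constant $C$ such that, if {\rm C3} holds,
\begin{equation}\label{eq:sharp}
\Prob(\pD\le\alpha)\le\alpha\left(1+C\,\frac{\log z_\alpha}{z_\alpha}\right).
\end{equation}
\item[(c)] On a finite grid with $\E V>0$, let $\sigma_V^2$ be the largest variance of $\sum_j\pm(Z_{j+1}-Z_j)$ over all choices of signs, and let $n_{\rm eff}=(\E V/\sigma_V)^2$. For $0<\epsilon\le1/2$,
\begin{equation}
\Prob(\pD\le\alpha)\le\alpha\left(\frac1{1-\epsilon}+5e^{-\epsilon^2n_{\rm eff}/2}\right).
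\end{equation}
\end{enumerate}
\end{theorem}

A scan with a single point has $\Prob(\pD\le\alpha)=\alpha$ under C3, so part (b) implies Eq.~\eqref{eq:headline}.

\subsection{Bounding the distribution of $\pD$}

\subsubsection{Reduction to a finite grid and notation}

We prove the theorem on finite grids for $\alpha\le0.0105$. This suffices for an interval. Along nested grids with mesh tending to zero, the grid values of $M$ and $V$ converge to their values on the interval. Fatou's lemma then bounds $\Prob(\pD\le\alpha)$ by the grid bound at any slightly larger level $\alpha'$, and we let $\alpha'\downarrow\alpha$.

On a grid, write $Z_j=\ip{u_j}{X}$, where $X$ is standard normal in $\mathbb R^d$, $d\ge2$, and $|u_j|\le1$. We regard
\[
M(x)=\max_j\ip{u_j}{x},\qquad V(x)=\sum_j|\ip{u_{j+1}-u_j}{x}|
\]
as functions on $\mathbb R^d$, evaluated at $X$ when no argument is shown. The function $V$ is a seminorm. With $L=\sum_j|u_{j+1}-u_j|$ we have $\E V=\sqrt{2/\pi}\,L$. The letter $\xi$ denotes a standard normal variable, and $z_*=\sqrt{\pi/2}$.

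Let $h=\varphi/Q$ and $r(z)=z/h(z)$. We use the standard Mills ratio inequalities $0<h'<1$ and, for $z>0$, $z<h(z)<z+1/z$. Since $h'=h(h-z)$, they show that $r$ increases on $(0,\infty)$. The quantity $-\partial_z\log p(z,v)$ is a weighted mean of $h(z)$ and $z$, so
\begin{equation}\label{eq:hazard}
z\le-\partial_z\log p(z,v)\le h(z)\qquad(z>0,\ v\ge0).
\end{equation}

\subsubsection{Weighting by the observed variation}

We first need Eq.~\eqref{eq:rice}, with the same constants, for scans whose variance is smaller than one and varies from point to point. The proof is in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:ball}
If $|u_j|\le1$ for all $j$ and $z\ge z_*$, then $\Prob(M>z)\le p(z,\E V)$.
\end{lemma}

The key step is the following observation. If the law of the scan is weighted by $e^{-sV}$, it becomes a mixture of centered Gaussian scans of smaller variance. Lemma~\ref{lem:ball} applies to each of them, and it is linear in $V$.

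\begin{lemma}\label{lem:key}
If $|u_j|\le1$ for all $j$, $z\ge z_*$ and $s\ge0$, then
\begin{equation}\label{eq:key}
\E\left[\one\{M>z\}\,e^{-sV}\right]\le\E\left[p(z,V)\,e^{-sV}\right].
\end{equation}
\end{lemma}

\begin{proof}
For real $y$ one has $e^{-|y|}=\E\exp(-y^2/2\xi^2)$. Let $\zeta_1,\dots,\zeta_{N-1}$ be independent standard normal variables, put $a_j=u_{j+1}-u_j$, and define the random matrices
\begin{equation}\label{eq:Lambda}
\Lambda=s^2\sum_j\frac{a_ja_j^T}{\zeta_j^2},\qquad A=(I+\Lambda)^{-1/2}.
\end{equation}
Then $e^{-sV(x)}=\E_\zeta\exp(-x^T\Lambda x/2)$. Hence, for $f$ of at most linear growth,
\begin{equation}\label{eq:mixture}
\E\left[f(X)e^{-sV(X)}\right]=\E_\zeta\left[\det A\cdot\E_Xf(AX)\right].
\end{equation}
Take $f=\one\{M>z\}-p(z,V)$. The matrix $A$ is a symmetric contraction, so $M(AX)$ and $V(AX)$ are the maximum and the variation of the scan with vectors $Au_j$, and $|Au_j|\le1$. Since $p(z,v)$ is affine in $v$, Lemma~\ref{lem:ball} gives $\E_Xf(AX)\le0$.
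\end{proof}

Equation~\eqref{eq:key} concerns a fixed level $z$, whereas the level at which $\pD$ reaches $\alpha$ depends on $V$. We therefore average over levels. For $\kappa>0$ define
\begin{equation}
F_\kappa=\frac\kappa\alpha\int_{z_*}^\infty z\,\one\{M>z\}\,e^{-\kappa p(z,V)/\alpha}\,dz .
\end{equation}

\begin{lemma}\label{lem:F}
For $s\ge0$ we have $\E[F_\kappa e^{-sV}]\le\E e^{-sV}$. In particular $\E F_\kappa\le1$. If $b\ge z_*$ and $\pD\le Q(b)$, then
\begin{equation}\label{eq:Flower}
F_\kappa\ge\frac{\kappa\,r(b)}\alpha\int_{\pD/\alpha}^{Q(b)/\alpha}e^{-\kappa y}\,\frac{dy}y .
\end{equation}
\end{lemma}

\begin{proof}
At each $z$, apply Lemma~\ref{lem:key} with $s+\kappa\varphi(z)/(2\alpha)$ in place of $s$. Integrating over $z$ gives
\[
\E[F_\kappa e^{-sV}]\le\E\left[e^{-sV}\,\frac\kappa\alpha\int_{z_*}^\infty z\,p(z,V)\,e^{-\kappa p(z,V)/\alpha}dz\right].
\]
By Eq.~\eqref{eq:hazard}, $zp\le-\partial_zp$, so the factor multiplying $e^{-sV}$ is at most one.

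If $\pD\le Q(b)$ then $M\ge b$. For $b\le z\le M$, Eq.~\eqref{eq:hazard} gives $z=r(z)h(z)\ge-r(b)\,\partial_z\log p(z,V)$. Restrict the integral defining $F_\kappa$ to this range and substitute $y=p(z,V)/\alpha$. Since $p(b,V)\ge Q(b)$, we obtain Eq.~\eqref{eq:Flower}.
\end{proof}

\subsubsection{Proof of parts (a) and (c)}

Take $b=z_*$ and $\kappa=1/2$ in Eq.~\eqref{eq:Flower}. We have
\[
Q(z_*)>0.105\ge10\alpha,\qquad r(z_*)>0.72,\qquad\int_1^{10}e^{-y/2}\frac{dy}y>0.558 .
\]
Therefore $F_{1/2}\ge1/(5\alpha)$ whenever $\pD\le\alpha$, and Lemma~\ref{lem:F} yields
\begin{equation}\label{eq:weighted}
\E\left[\one\{\pD\le\alpha\}\,e^{-sV}\right]\le5\alpha\,\E e^{-sV}\qquad(s\ge0).
\end{equation}
The case $s=0$ is part (a).

For part (c), suppose first that $\pD\le\alpha$ and $V\ge(1-\epsilon)\E V$. Then $p(M,\E V)\le\alpha/(1-\epsilon)<Q(z_*)$. By Lemma~\ref{lem:ball}, this has probability at most $\alpha/(1-\epsilon)$.

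The function $V$ is Lipschitz with constant $\sigma_V$, so Gaussian concentration~\cite[Theorem 5.5]{BLM} gives $\E e^{-s(V-\E V)}\le e^{s^2\sigma_V^2/2}$. By Eq.~\eqref{eq:weighted},
\[
\Prob\big(\pD\le\alpha,\ V<(1-\epsilon)\E V\big)\le5\alpha\exp\left(-s\epsilon\,\E V+s^2\sigma_V^2/2\right).
\]
The choice $s=\epsilon\,\E V/\sigma_V^2$ completes the proof. \qed

\subsubsection{Proof of part (b)}

Now $|u_j|=1$ for all $j$. The constant in part (a) allows for the possibility that all the probability of $\{\pD\le\alpha\}$ sits at $\pD=\alpha$. We exclude this by raising the highest peak of the scan.

Let $J(x)$ be the smallest index at which $M(x)$ is attained, and put $x_\delta=x+\delta u_{J(x)}$ for $\delta\ge0$. Since $\ip{u_i}{u_J}\le1=\ip{u_J}{u_J}$,
\begin{equation}\label{eq:raise}
J(x_\delta)=J(x),\qquad M(x_\delta)=M(x)+\delta .
\end{equation}
For a measurable function $f\ge0$ define
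\begin{equation}\label{eq:star}
f^*(x)=\frac1{Q(M(x))}\int_0^\infty f(x_\delta)\,\varphi(M(x)+\delta)\,d\delta .
\end{equation}

\begin{lemma}\label{lem:max}
For $c>0$, $\Prob(f^*(X)\ge c)\le\E f(X)/c$.
\end{lemma}

\begin{proof}
Fix $j$ and $y\perp u_j$. By Eq.~\eqref{eq:raise}, the set $R=\{m:J(mu_j+y)=j\}$ is closed under increasing $m$. Let $R_c$ be the part of $R$ on which $f^*(mu_j+y)\ge c$. Every $m\in R_c$ satisfies $cQ(m)\le\int_Rf(m'u_j+y)\varphi(m')dm'$. Letting $m$ decrease to $\inf R_c$, we obtain
\[
c\int_{R_c}\varphi(m)\,dm\le\int_Rf(mu_j+y)\,\varphi(m)\,dm ,
\]
which is trivial if $R_c$ is empty. Integrate over $y$ with the standard normal law on $u_j^\perp$, and sum over $j$.
\end{proof}

Raising the peak increases $V$ by at most $\delta V(u_J)$. The next lemma, proved in Appendix~\ref{app:bad}, controls this quantity.

\begin{lemma}\label{lem:bad}
Let $L>0$, $z\ge1$ and $\tau>0$. Let $\mathcal B$ be the event that some $j$ satisfies both $Z_j\ge z$ and $zV(u_j)>2V(X)+2\tau L$. Then
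\[
\Prob(\mathcal B)\le2(1+zL)\left[e^{-z^4/8}+e^{4-\tau^2/4}Q(z)\right].
\]
\end{lemma}

Write $a=z_\alpha$. By part (a) we may assume that $a$ exceeds a large absolute constant. We may also assume $L>0$, since otherwise $\pD=Q(Z_1)$ is uniform. All constants implied by $O(\cdot)$ below are absolute. Put
\[
\epsilon=\frac{\log a}a,\qquad\tau=3\sqrt{\log a},\qquad\kappa=\log a .
\]

\emph{Step 1: unusually small variation.} The ratio $V/L$ is a weighted average of variables distributed as $|\xi|$. By Jensen's inequality, $\E e^{-V/(\epsilon L)}\le\E e^{-|\xi|/\epsilon}\le\sqrt{2/\pi}\,\epsilon$. Equation~\eqref{eq:weighted} with $s=1/(\epsilon L)$ then gives
\begin{equation}\label{eq:step1}
\Prob(\pD\le\alpha,\ V\le\epsilon L)\le5e\sqrt{2/\pi}\,\epsilon\alpha\le11\epsilon\alpha .
\end{equation}

\emph{Step 2: peaks that are costly to raise.} Define $z\ge a$ by $p(z,\epsilon L)=\alpha$, and let $\mathcal B$ be the event of Lemma~\ref{lem:bad} for this $z$ and $\tau$. We have
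\[
(1+zL)Q(z)\le Q(z)+L\varphi(z)\le2\alpha/\epsilon .
\]
Also $e^{-\tau^2/4}=a^{-9/4}$, and $e^{-z^4/8}\le a^{-9/4}Q(z)$ because $z\ge a$ and $a$ is large. Hence
\begin{equation}\label{eq:step2}
\Prob(\mathcal B)=O(\alpha a^{-5/4}).
\end{equation}

\emph{Step 3: the remaining outcomes.} Let $x\notin\mathcal B$ satisfy $\pD(x)\le\alpha$ and $V(x)>\epsilon L$. Then $m=M(x)\ge z\ge a$, and the definition of $\mathcal B$ gives $aV(u_J)\le2(1+\tau/\epsilon)V(x)$. For $0\le\delta\le2\kappa/a$ it follows that
\[
V(x_\delta)\le(1+\eta)V(x),\qquad\eta=\frac{4\kappa(1+\tau/\epsilon)}{a^2}=O\!\left(\frac{\sqrt{\log a}}a\right).
\]
Put $U=Q(m+\delta)/Q(m)$. By Eq.~\eqref{eq:hazard} and the bounds $h'<1$ and $h(m)\ge a$, for every $v\ge0$,
\[
\frac{p(m+\delta,v)}{p(m,v)}\le\frac{\varphi(m+\delta)}{\varphi(m)}=U\,\frac{h(m+\delta)}{h(m)}\le U\left(1+\frac{2\kappa}{a^2}\right).
\]
Therefore $\pD(x_\delta)\le\gamma\alpha U$, where $\gamma=(1+\eta)(1+2\kappa/a^2)$. Equation~\eqref{eq:Flower} with $b=a$ now gives
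\[
F_\kappa(x_\delta)\ge\frac{r(a)}\alpha\,k(\gamma U),\qquad k(y)=\kappa\int_{\min(y,1)}^1e^{-\kappa y'}\frac{dy'}{y'} .
\]
As $\delta$ runs from $0$ to $2\kappa/a$, $U$ decreases from $1$ to a value at most $e^{-2\kappa}=a^{-2}$. Changing variables from $\delta$ to $U$ in Eq.~\eqref{eq:star},
\[
F_\kappa^*(x)\ge\frac{r(a)}\alpha\int_{a^{-2}}^1k(\gamma U)\,dU=\frac\vartheta\alpha,\qquad\vartheta=\frac{r(a)}\gamma\int_{\gamma/a^2}^1k(y)\,dy .
\]
Here $\int_0^1k=1-e^{-\kappa}=1-1/a$, $k(y)\le\kappa\log(1/y)$ on $(0,1]$, and $r(a)\ge1-a^{-2}$. Thus $\vartheta=1-O(\epsilon)$, and $\vartheta$ depends only on $a$. By Lemmas~\ref{lem:F} and~\ref{lem:max}, the outcomes considered in this step have probability at most $\alpha/\vartheta$.

Adding Eqs.~\eqref{eq:step1} and~\eqref{eq:step2} to this bound proves Eq.~\eqref{eq:sharp}. \qed

\medskip
\noindent\textbf{Remarks and implications of Theorem~\ref{thm:main}}
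\begin{enumerate}
\item By part (a), $5\pD$ is a valid p-value at every level up to $5\%$. A nominal global significance of $5\sigma$ is worth more than $4.6\sigma$ for every covariance. Applying the theorem to $Z$ and $-Z$ gives the same bounds for the two-sided formula $2p(\max|Z|,V)$, with $z_{\alpha/2}$ in part (b).

\item The coefficient of $V$ cannot be lowered in Eq.~\eqref{eq:headline}. Let $Z$ be stationary on $[0,T]$ with covariance $e^{-(t-t')^2/2}$. As $T\to\infty$, the ergodic theorem gives $V/T\to\sqrt{2/\pi}$, and $Te^{-M^2/2}/(2\pi)$ converges in distribution to a unit exponential variable~\cite[Chap.~8]{LLR}. Hence $\Prob(p(M,cV)\le\alpha)\to1-e^{-\alpha/c}$, which is asymptotic to $\alpha/c$ for small $\alpha$.

\item Little power is lost in wide scans. In the presence of a signal, $V$ is at most the variation $V_{\rm sig}$ of the mean scan plus that of the noise. By Gaussian concentration, on a finite grid,
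\[
\pD\le\left(1+\epsilon+V_{\rm sig}/\E V\right)p(M,\E V)
\]
with probability at least $1-e^{-\epsilon^2n_{\rm eff}/2}$, where $\E V$ is the null expectation.
\end{enumerate}

\section{The confidence interval approach based on the observed map}\label{sec:CI}

The mixture argument also applies to the maximum of a likelihood. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$. For an ordered list of hypotheses with mean vectors $\nu_1,\dots,\nu_N$, put
\[
\chi_j^2(x)=|x-\nu_j|^2,\qquad W(x)=\sum_j|\chi^2_{j+1}(x)-\chi^2_j(x)| .
\]
The integral of the maximized likelihood $\max_j\varphi_d(x-\nu_j)$ is known as the Shtarkov integral or Wills functional~\cite{Shtarkov,Vitale}, and it depends on the geometry of the model. The next theorem shows that the observed variation is enough to normalize it.

\begin{theorem}\label{thm:ML}
For all $\nu_1,\dots,\nu_N\in\mathbb R^d$,
\begin{equation}\label{eq:ML}
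\int_{\mathbb R^d}\frac{\max_j\varphi_d(x-\nu_j)}{1+W(x)/4}\,dx\le1 .
\end{equation}
Consequently, if the data are normal with mean $\nu_i$ and identity covariance, then for every $\alpha\in(0,1)$ the set
\begin{equation}\label{eq:CI1}
\left\{j:\ \chi^2_j-\chi^2_{\min}<2\log\frac{1+W/4}\alpha\right\}
\end{equation}
contains $i$ with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
Put $a_j=\nu_{j+1}-\nu_j$ and $V_0(x)=\sum_j|\ip{a_j}{x}|$. There are constants $c_j$ with $W(x)/2=\sum_j|\ip{a_j}{x}-c_j|$. With $\zeta_j$, $\Lambda$ and $A$ as in Eq.~\eqref{eq:Lambda},
\[
e^{-sW(x)/2}=\E_\zeta\,g(x),\qquad g(x)=\exp\Big(-s^2\sum_j\frac{(\ip{a_j}{x}-c_j)^2}{2\zeta_j^2}\Big).
\]
Completing the square gives $\varphi_d(x-\nu_j)g(x)=b_jf_j(x)$, where $f_j$ is the normal density with covariance $A^2$ and mean $A^2\nu_j+y_0$, and $y_0$ does not depend on $j$. Evaluating at the mode of $f_j$ and using $g\le1$ shows that $b_j\le\det A$.

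We have $\max_jf_j\le f_1+\sum_j(f_{j+1}-f_j)_+$. The densities $f_{j+1}$ and $f_j$ are at Mahalanobis distance $|Aa_j|$, so $\int(f_{j+1}-f_j)_+\le|Aa_j|/\sqrt{2\pi}$. Hence
\[
\int\max_j\varphi_d(x-\nu_j)\,g(x)\,dx\le\det A\,\Big(1+\sum_j\frac{|Aa_j|}{\sqrt{2\pi}}\Big)=\det A\cdot\E_X\Big[1+\frac{V_0(AX)}2\Big].
\]
Averaging over $\zeta$ and using Eq.~\eqref{eq:mixture} for $V_0$,
\[
\int\max_j\varphi_d(x-\nu_j)\,e^{-sW(x)/2}dx\le\E\left[(1+V_0/2)\,e^{-sV_0}\right].
\]
Multiply by $2e^{-2s}$ and integrate over $s>0$. The left side becomes the integral in Eq.~\eqref{eq:ML}, and the right side becomes one.

Under $\nu_i$, that integral is the expectation of $e^{(\chi_i^2-\chi^2_{\min})/2}/(1+W/4)$. Markov's inequality gives the coverage statement, as in universal inference~\cite{WRB}.
\end{proof}

\section{An example: search for a sterile neutrino}\label{sec:example}

\subsection{Model description}

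Let $\mu=\sin^22\theta$ and $t=|\Delta m^2|$, with $t$ on a finite grid. We use the linear Gaussian form of the model of Ref.~\cite{Qian}. The bin counts and the auxiliary measurements are Gaussian with a known, fixed covariance. The nuisance parameters are unrestricted and shift the means linearly, in the same way under every hypothesis. After standardizing the data and projecting out the nuisance directions, one observes a normal vector $X$ with identity covariance and mean $\mu\,s(t)$. The signal shape $s(t)\ne0$ is arbitrary. The observed map and the Asimov map under $H_0$ are
\[
\Delta T(\mu,t)=\mu^2|s(t)|^2-2\mu\ip{s(t)}{X},\qquad\Tbar(\mu,t)=\mu^2|s(t)|^2 .
\]
For any $\mu>0$,
\begin{equation}\label{eq:Zmaps}
Z(t)=\frac{\Tbar(\mu,t)-\Delta T(\mu,t)}{2\sqrt{\Tbar(\mu,t)}}=\frac{\ip{s(t)}{X}}{|s(t)|}
\end{equation}
satisfies C1 and C3. The statistic for testing $\mu=0$ obeys $\Delta\chi^2\le\max(M,0)^2$, with equality unless the bound $\mu\le1$ is active. For independent experiments with separate nuisance parameters, the vectors $X$ and $s(t)$ are concatenated and both maps add.

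\subsection{Significance and confidence region from the maps}

The procedure for one or several such experiments is the following.
\begin{enumerate}
\item Add the observed maps and add the Asimov maps. Form $Z(t)$ by Eq.~\eqref{eq:Zmaps}, and read off $M$ and $V$.

\item Compute $\pD$ from Eq.~\eqref{eq:pD}. Rejecting the Standard Model when $5\pD\le\alpha$ has error probability at most $\alpha$, for any $\alpha\le0.05$. For instance, $M=4$ and $V=60$ give $\pD\approx0.004$ and $5\pD\approx0.02$.

\item With a probability distribution $\Pi$ on $[0,\infty)$ fixed in advance, compute
\begin{equation}\label{eq:CI2}
K=\int\frac{e^{\lambda M-\lambda^2/2}}{1+\lambda V/2}\,\Pi(d\lambda),\qquad
\mathcal C=\{(\mu,t):\ \Delta T(\mu,t)<-2\log(\alpha K)\}.
\end{equation}
The region $\mathcal C$ has coverage at least $1-\alpha$ at every parameter point, including $\mu=0$.
\end{enumerate}

To verify the last statement, apply Theorem~\ref{thm:ML} to $\nu_j=\lambda s(t_j)/|s(t_j)|$, for which $W=2\lambda V$, and integrate over $\lambda$. This gives $\E K\le1$ under $H_0$. The likelihood ratio of $(\mu,t)$ to $H_0$ is $e^{-\Delta T(\mu,t)/2}$. Hence $Ke^{\Delta T(\mu,t)/2}$ has expectation at most one when $(\mu,t)$ is true, and Markov's inequality applies.

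Step 2 extends to experiments that are jointly Gaussian with unknown correlations between them. Replace $\sqrt{\Tbar}$ in the denominator of Eq.~\eqref{eq:Zmaps} by the sum of the corresponding square roots for the individual experiments. The scan then satisfies C2, and Theorem~\ref{thm:main}(a) applies.

\subsection{The total variation vs.\ the number of crossings}

Gross and Vitells~\cite{GV} express the look-elsewhere correction through the mean number of upcrossings of a low reference level $z_0\ge0$. When simulation is too costly, the number $n(z_0)$ observed in the data has been used in place of that mean~\cite{LHC}:
\begin{equation}
p_{\rm cross}=Q(M)+n(z_0)\,e^{-(M^2-z_0^2)/2}.
\end{equation}
Although this resembles Eq.~\eqref{eq:pD}, it has no comparable guarantee.

\begin{proposition}\label{prop:cross}
For $z>z_0\ge0$, the supremum of $\Prob(p_{\rm cross}\le Q(z))$ over scans satisfying {\rm C1} and {\rm C3} is at least $Q((z+z_0)/2)$.
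\end{proposition}

\begin{proof}
Let $G,\xi_1,\dots,\xi_N$ be independent standard normal variables. Put $b=(z-z_0)/2$, $c=b/\sqrt{2\log N}$ and, for large $N$, $Z_j=\sqrt{1-c^2}\,G+c\,\xi_j$. As $N\to\infty$, $\max_jZ_j\to G+b$ and $\min_jZ_j\to G-b$ in probability. With probability tending to $\Prob(G>(z+z_0)/2)$, the scan therefore stays above $z_0$ and exceeds $z$. In that case $n(z_0)=0$ and $p_{\rm cross}<Q(z)$.
\end{proof}

With $z_0=0$, a nominal $5\sigma$ excess can thus occur with probability $0.6\%$. This is a worst-case statement. It does not concern the use of independent simulations, and it does not imply that any published significance is wrong.

\subsection{Gaussian scans vs.\ chi-square scans}

Davies~\cite{Davies87} also gave a formula for scans $S(t)$ that have a chi-square distribution at each point. For two degrees of freedom, with $M$ and $V$ the maximum and the total variation of $\sqrt S$, it reads
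\begin{equation}
p_\chi=e^{-M^2/2}\left(1+\tfrac12VM\right).
\end{equation}

\begin{proposition}\label{prop:chi}
There is a constant $c>0$ with the following property. For every sufficiently small $\alpha$ there is a scan $S(t)=G^2+Y(t)^2$, where $Y$ satisfies {\rm C1} and {\rm C3} and $G$ is an independent standard normal variable, such that
\[
\Prob(p_\chi\le\alpha)\ge c\,\alpha\sqrt{\log(1/\alpha)} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:chi}. In both propositions a component common to the whole scan raises the maximum and at the same time hides the fluctuations from the estimator. The total variation of a signed Gaussian scan is unchanged by a common shift.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} assumes nothing about correlations, but it does assume joint normality and a correct null mean. Suppose that, for Poisson data on a fixed grid, the scan converges in distribution to one satisfying our conditions. The bounds then hold for the limit superior of the error probability, because $\{\pD\le\alpha\}$ is a closed set. We give no guarantee at low counts.

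We have not proved that $\Prob(\pD\le\alpha)\le\alpha$ exactly at a fixed small $\alpha$, and we have not evaluated the constant $C$ in Eq.~\eqref{eq:sharp}. When nothing is known about the covariance, the explicit guarantee is the factor $5$. One further map gives an explicit test without this factor. The scan of the Asimov data set of the best-fit signal supplies the numbers $\ip{u_i}{u_J}$, from which $F_\kappa^*$ can be computed. Under C1 and C3 on a grid, Lemmas~\ref{lem:F} and~\ref{lem:max} show that rejecting when $F_\kappa^*\ge1/\alpha$ has level at most $\alpha$, for any $\kappa$ fixed in advance.

The scan has one parameter in addition to the amplitude. A grid in more dimensions can be traversed along a path fixed in advance, and the bounds remain valid, but $V$ then grows as the grid is refined. The regions~\eqref{eq:CI1} and~\eqref{eq:CI2} use a single threshold for the whole parameter space and are conservative. They are intended for cases in which only the maps are available, and the MC construction should be expected to give smaller regions when it can be carried out.

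\section{Summary}\label{sec:summary}

A single realization of a centered, one-dimensional Gaussian scan with variance at most one is enough to correct for its own look-elsewhere effect. Davies' total-variation formula has error rate at most $5\alpha$ for $\alpha\le0.01$, whatever the correlations. For unit variance, its worst-case error rate is asymptotic to $\alpha$ as $\alpha\to0$. The analogous formulas based on observed crossings or on chi-square scans have no such uniform bound. In the linear Gaussian model, the maps that give combined CL$_s$ exclusion limits therefore also give a rigorous global p-value and a conservative confidence region.

\appendix

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

We first show that, for real $c$ and $\psi$,
\begin{equation}\label{eq:folded}
\E|c+\psi\xi|\le\sqrt{c^2+2\psi^2/\pi}.
\end{equation}
It suffices to take $\psi=1$ and $c\ge0$. The function $m(c)=\E|c+\xi|=c+2(\varphi(c)-cQ(c))$ has $m(0)=\sqrt{2/\pi}$, $m'(0)=0$ and $m''=2\varphi\le\sqrt{2/\pi}$. For $c\le3/2$ it follows that
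\[
m(c)^2\le\frac2\pi\left(1+\frac{c^2}2\right)^2\le\frac2\pi+\frac{25}{8\pi}c^2\le\frac2\pi+c^2 .
\]
For $c\ge3/2$, the Mills ratio bound gives $\varphi(c)-cQ(c)\le\varphi(c)/(1+c^2)$. Hence $m(c)^2-c^2\le2\varphi(c)+4\varphi(c)^2<2/\pi$, since $\varphi(3/2)<0.13$. This proves Eq.~\eqref{eq:folded}.

For a vector $w$ with $\sigma=|w|\in(0,1]$, define the half-space
\[
H(w)=\{x:\ip{w/\sigma}{x}>b(\sigma)\},\qquad b(\sigma)=\sqrt{z^2-2\log\sigma},
\]
and let $H(0)$ be empty. Then $b\ge z\ge\sqrt{\pi/2}$ and $\varphi(b)=\sigma\varphi(z)$. Since $z^2(\sigma^{-2}-1)\ge\log\sigma^{-2}$, we also have $b\le z/\sigma$. Thus $H(w)$ contains $\{x:\ip{w}{x}>z\}$ and has probability at most $Q(z)$.

Let $D(w,w')$ be the probability that $X$ lies in exactly one of $H(w)$ and $H(w')$. We claim that, on the unit ball,
\begin{equation}\label{eq:lip}
D(w,w')\le\sqrt{2/\pi}\,\varphi(z)\,|w-w'| .
\end{equation}
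The function $D$ satisfies the triangle inequality and the ball is convex. It is therefore enough to prove the bound up to $o(|w'-w|)$ as $w'\to w$, for each $w$.

At $w=0$ we have $D(0,w')=Q(b')\le\varphi(b')/b'$ with $b'=b(|w'|)$, which gives Eq.~\eqref{eq:lip}. For $w\ne0$, let $\sigma'=|w'|$ and $b'=b(\sigma')$, and let $\psi$ be the angle between $w$ and $w'$. Conditioning on the component of $X$ orthogonal to $w$,
\[
D(w,w')=\E\left|Q(b)-Q\!\left(\frac{b'-\xi\sin\psi}{\cos\psi}\right)\right|
=\varphi(b)\,\E\left|\frac{\sigma'-\sigma}{\sigma b}+\psi\xi\right|+o(|w'-w|).
\]
By Eq.~\eqref{eq:folded} and $b^2\ge\pi/2$, the main term is at most
\[
\sqrt{2/\pi}\,\varphi(z)\sqrt{(\sigma'-\sigma)^2+\sigma^2\psi^2}.
\]
The last square root is $|w'-w|+o(|w'-w|)$, so Eq.~\eqref{eq:lip} follows.

Finally, let $I_j=\one\{X\in H(u_j)\}$. Then
\[
2\cdot\one\{M>z\}\le2\max_jI_j\le I_1+I_N+\sum_j|I_{j+1}-I_j| .
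\]
Taking expectations gives $2\,\Prob(M>z)\le2Q(z)+\sqrt{2/\pi}\,L\varphi(z)=2p(z,\E V)$. \qed

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Let $Y$ be a centered Gaussian vector with covariance at most $I$, and let $S=\sum_i|\ip{b_i}{Y}|$ with $\sum_i|b_i|\le\ell$. Jensen's inequality gives $\E e^{\lambda S}\le\E e^{\lambda\ell|\xi|}$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq:subg}
\E e^{\lambda S}\le2e^{\lambda^2\ell^2/2},\qquad\Prob(S>y)\le2e^{-y^2/(2\ell^2)}\quad(y\ge0).
\end{equation}

Group the indices $j$ according to the integer part of $z\sum_{i<j}|u_{i+1}-u_i|$. This gives at most $1+zL$ blocks of consecutive indices, and the increments within each block have total length at most $1/z$. Fix a block, and choose an index $k$ in it that maximizes $V(u_k)$. Write $X=Z_ku_k+Y$, where $Y\perp u_k$ is independent of $Z_k$. Let $\omega$ be the maximum of $\ip{u_j}{Y}$ over the block. Since $\ip{u_k}{Y}=0$, we have $\omega\ge0$, and $\omega$ is bounded by a sum $S$ as above with $\ell=1/z$. Also $0\le\ip{u_j}{u_k}\le1$ within the block.

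Suppose that $\mathcal B$ occurs through an index $j$ of this block and that $\omega\le z/2$. From $z\le Z_j\le Z_k\ip{u_j}{u_k}+\omega$ we obtain $Z_k\ge z-\omega\ge z/2$. Therefore
\[
V(Y)\ge Z_kV(u_k)-V(X)\ge\tfrac12zV(u_j)-V(X)>\tau L .
\]
The block thus contributes at most
\[
\Prob(\omega>z/2)+\E\left[Q(z-\omega)\,\one\{V(Y)>\tau L\}\right]
\]
to $\Prob(\mathcal B)$. By Eq.~\eqref{eq:subg}, the first term is at most $2e^{-z^4/8}$. Since $h$ is increasing and $h(z)\le2z$, we have $Q(z-\omega)\le Q(z)e^{2z\omega}$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:subg}, the second term is at most
\[
Q(z)\,(2e^8)^{1/2}\,(2e^{-\tau^2/2})^{1/2}=2e^{4-\tau^2/4}Q(z).
\]
Summing over the blocks proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:chi}}\label{app:chi}

Define a large $z$ by $\alpha=(1+12z^2)e^{-z^2/2}$, and put $N=\lceil z^2\rceil$. Let $G,\xi_1,\dots,\xi_{2N}$ be independent standard normal variables. Let $Y$ run successively through the arcs $\xi_i\cos\psi+\xi_{i+1}\sin\psi$, $0\le\psi\le\pi/2$, for $i=1,\dots,2N-1$. On the $i$th arc, $Y^2$ has total variation $\xi_i^2+\xi_{i+1}^2$. The derivative of $\sqrt{G^2+y}$ in $y\ge0$ is at most $1/(2|G|)$, so
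\begin{equation}\label{eq:Vchi}
V\le\frac1{|G|}\sum_i\xi_i^2 .
\end{equation}

Put $R_k=\xi_{2k-1}^2+\xi_{2k}^2$ for $k=1,\dots,N$. Let $\mathcal E_k$ be the event that all of the following hold:
\begin{enumerate}
\item[(i)] $z/4\le G\le z/2$, $\ \xi_{2k-1}>0$, $\ \xi_{2k}>0$, and $z^2\le G^2+R_k\le z^2+1$;
\item[(ii)] $\sum_{l\ne k}R_l\le4N$, and $R_l<3z^2/4$ for all $l\ne k$.
\end{enumerate}
These events are disjoint, because (i) implies $R_k\ge3z^2/4$. Condition (i) has probability
\[
\frac14\int_{z/4}^{z/2}\varphi(g)\,e^{-(z^2-g^2)/2}(1-e^{-1/2})\,dg=\frac{1-e^{-1/2}}{16\sqrt{2\pi}}\,ze^{-z^2/2}.
\]
Condition (ii) is independent of (i). By Markov's inequality and a union bound, its probability is at least $1/2-Ne^{-3z^2/8}\ge1/3$ for large $z$.

On $\mathcal E_k$, the arc from $\xi_{2k-1}$ to $\xi_{2k}$ attains $Y^2=R_k$, so $M\ge z$. Equation~\eqref{eq:Vchi} gives $V\le4(z^2+1+4N)/z\le24z$. Since $p_\chi$ decreases in $M$ for $M\ge1$, it follows that $p_\chi\le\alpha$. Summing over $k$ shows that $\Prob(p_\chi\le\alpha)$ is at least a constant times $z^3e^{-z^2/2}$, and hence at least a constant times $z\alpha$. Finally, $z\ge\sqrt{2\log(1/\alpha)}$. \qed

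\end{document}
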